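# A short proof of the separation of uniform learning classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform learner receives a description of a class of recursive functions and has to produce a strategy identifying that class. Zilles showed that the separations among the criteria Ex, Ex_m, Bc, Bc\*, Cons, Conf, Cex and Total persist in this model, and are witnessed by descriptions of single functions. Two functions suffice against learners with freely chosen hypothesis spaces, unless the criterion to be defeated is Total, Cex or Bc. The successful learner can be confined to the described numbering, except when Total is to succeed against Ex_m, where m+2 functions suffice. We give a complete proof of all these statements from one transfer lemma and two short diagonalizations.

## 1 Introduction

In Gold's model of identification in the limit [6], a learner reads the values of a recursive function and has to converge to a program for it. Relaxing convergence, or constraining the intermediate hypotheses, leads to a hierarchy of inference classes, cf. [1,2,4,5]. Uniform learning, studied for functions by Jantke [7] and Zilles [10,12], asks for one algorithm that turns descriptions of classes into learners for them.

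The main result of Zilles [12] is that descriptions of very small finite classes already separate the uniform versions of these criteria. Her proof uses ten constructions by stages. Two are verified in detail and the others are outlined. The later papers [11,13] strengthen the separations in a different direction, which is not pursued here.

The proof below rests on two observations.

First, the numberings serving as descriptions need not be built by hand. It is enough to enumerate a tree whose paths are the target functions, and to learn these paths with ordinary programs. One lemma then supplies the descriptions and the learners restricted to them.

Second, Cons, Conf, Ex and all Ex_m can be defeated in the same way. A learner that cannot be forced into a further mind change returns one hypothesis h on two functions, which first differ at an argument n. Success on the first requires that h compute 0 at n, and success on the second forbids this. Keeping both functions defeats every hypothesis space. Keeping the appropriate one defeats a given hypothesis space. Only Cex and Bc need a second construction, and Total follows from the other cases.

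Several ingredients are borrowed. From [12] come the collection of one fixed point per learner, the use of two competing extensions with marker values, and the device of defining a value in advance to make a hypothesis convergently incorrect. Forcing mind changes goes back to [2,6]. The diagonal function with one movable gap is that of Case and Smith [4], and learning it by patching is an observation of Steel reported there. The second construction adapts the classical proof that the recursive functions are not Bc-learnable, cf. [1,4]. Enumerable trees with few paths have been used as descriptions of recursive functions in [3,8]. The contribution here is the transfer lemma and the common treatment of the criteria and models.

## 2 Preliminaries

### 2.1 Notations

We fix an acceptable numbering τ of the partial-recursive functions and use the s-m-n theorem and the recursion theorem, see [9]. Recursive functions are total. We write f =\* g if f and g differ on only finitely many arguments.

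Strings over ℕ are identified with finite functions, ε is the empty string, and ⊂ denotes proper inclusion. The string f(0)…f(n−1) is written f↾n, with f↾n = ε for n ≤ 0. The function σc^∞ consists of σ followed by the constant value c. Two partial functions *conflict* at x if both are defined at x and their values differ.

A *tree* is a non-empty set Q of strings closed under prefixes. A *path* of Q is a recursive function all of whose initial segments lie in Q. The set of paths is denoted by [Q].

### 2.2 Hierarchy of learning classes

A *learner* M is a partial-recursive function on non-empty strings. A *hypothesis space* is a partial-recursive numbering η.

**Definition 1.** M *I-learns* a set U of recursive functions with respect to η if, for each f ∈ U, all hypotheses h_n = M(f↾n), n ≥ 1, are defined and meet the following condition.

- Ex: the sequence (h_n) converges to an η-program of f.
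- Ex_m: as for Ex, but the sequence may begin with a block of signs "?", after which it changes at most m times.
- Bc: η_{h_n} = f for almost all n.
- Bc\*: η_{h_n} =\* f for almost all n.
- Cons: Ex holds, and each η_{h_n} extends f↾n.
- Conf: Ex holds, and no η_{h_n} conflicts with f↾n.
- Cex: Ex holds, and each η_{h_n} equals f or conflicts with f.
- Total: Ex holds, and each η_{h_n} is total.

The symbol I also denotes the class of all I-learnable sets, and 𝕀 is the collection of these classes.

The classical hierarchy, surveyed in [12, Section 2.2], consists of the following inclusions and their transitive consequences:

$$
\begin{gathered}
\mathrm{Ex}_m\subset \mathrm{Ex}_{m+1}\subset \mathrm{Ex}\subset \mathrm{Bc}\subset \mathrm{Bc}^*,\\
\mathrm{Ex}_0\subset \mathrm{Total}\subset \mathrm{Cons}\subset \mathrm{Conf}\subset \mathrm{Ex},\qquad
\mathrm{Total}\subset \mathrm{Cex}\subset \mathrm{Ex}.
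\end{gathered}\tag{H}
$$

We use (H) only to list the pairs of criteria that have to be treated.

## 3 The model of uniform learning

### 3.1 Definitions

Fix an acceptable enumeration (φ^d) of all numberings. The *recursive core* R_d is the set of total functions among φ^d_0, φ^d_1, …. A *description set* is a set D ⊆ ℕ, and its cores are the sets R_d with d ∈ D.

**Definition 2.** D belongs to UniI if there is a two-place partial-recursive S such that, for all d ∈ D, the learner S_d I-learns R_d with respect to τ. Replacing τ by φ^d defines resUniI. Allowing an arbitrary hypothesis space for each d defines extUniI. The suffix [\*] restricts these classes to description sets with finite cores.

Translation of programs gives resUniI ⊆ UniI ⊆ extUniI.

### 3.2 A helpful result

Call a program i *promptly wrong* for f if, for some n, τ_i extends f↾n and conflicts with f at n or at n+1. Every wrong program computing a total function is promptly wrong.

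**Lemma 3.** *Suppose that from any index of a learner M one can compute indices of a recursively enumerable tree Q_M and of a total learner T_M that never returns "?". Then there is a description set D, each of whose cores has the form [Q_M], such that the following hold for all I, J ∈ 𝕀.*

1. *If no M I-learns [Q_M] with respect to τ, then D ∉ UniI. If no M does so with respect to any hypothesis space, then D ∉ extUniI.*
2. *If each T_M J-learns [Q_M] with respect to τ, then D ∈ UniJ. Moreover D ∈ resUniJ, with two provisos. For J = Cex, every wrong hypothesis of T_M on a path must be promptly wrong. For J = Total, every hypothesis of T_M on a path must compute a path.*

*Proof.* Given M, let e be the index of T_M and define a numbering ψ by

$$
\begin{aligned}
\psi_0(0)&=e,\\
\psi_{2i+1}(x)&=\tau_i(x)\quad\text{if }\tau_i{\restriction}(x-1)\text{ is defined and lies in }Q_M,\\
\psi_{2i+2}(x)&=\tau_i(x)\quad\text{if }x>0.
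\end{aligned}
$$

All other values are undefined. The total functions in ψ are exactly the paths of Q_M. For each two-place partial-recursive S, the recursion theorem yields a number d such that φ^d is the numbering built from M = S_d. Let D consist of one such d for each S.

*ad 1.* Each S fails on its own description d.

*ad 2.* Given d, a uniform learner reads e = φ^d_0(0) and simulates T_M. This shows D ∈ UniJ.

In the restricted model it replaces each hypothesis i by 2i+2 if J = Bc\*, which suffices since ψ_{2i+2} =\* τ_i. Otherwise it replaces i by 2i+1. We have ψ_{2i+1} ⊆ τ_i, with equality if τ_i is a path. This settles Ex, Ex_m, Bc, Conf and Total. If f is a path and τ_i extends f↾n, then ψ_{2i+1} coincides with τ_i on all x ≤ n+1. This settles Cons and Cex. □

## 4 Hierarchies of classes in uniform learning

The following theorem comprises Theorems 20, 22, 23(1–3) and 24 of [12].

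**Theorem 4.** *Let I, I′ ∈ 𝕀 with I′ \ I ≠ ∅.*

1. *There is a set D ∈ UniI′ \ UniI whose cores are singletons.*
2. *If I ∉ {Total, Cex, Bc}, there is a set D ∈ UniI′ \ extUniI whose cores have at most two elements.*
3. *Unless (I, I′) = (Ex_m, Total) for some m, the sets in 1 and 2 can be chosen in resUniI′.*
4. *For each m ≥ 0 there is a set D ∈ resUniTotal \ extUniEx_m whose cores have at most m+2 elements.*

### 4.1 Similarities between the hierarchies

Both constructions enumerate a tree Q by stages. Stage k starts with a binary string σ_k. In each of its steps t = 1, 2, … it puts one or two extensions of σ_k into Q, together with their prefixes. It either runs forever or ends by choosing a binary string σ_{k+1} ⊃ σ_k.

If stage k is reached, then all but finitely many nodes of Q extend σ_k, and hence every path extends σ_k. In particular, if all stages end, then ⋃_k σ_k is the only path.

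Each construction also defines a partial-recursive function g. We use the following learners with respect to τ.

- **Zero** returns on ρ a program for ρ0^∞ that depends only on this function.
- **Patch** returns on ρ a program that follows ρ below |ρ| and follows g elsewhere.
- **Switch** returns a fixed program for g on binary strings. On any other string it returns a program for α2^∞ that depends only on the longest binary prefix α.

**Lemma 5.** *For each I in the table there are a set D₁ ∉ UniI with singleton cores and a set D₂ ∉ extUniI with cores of at most two elements. Both belong to resUniJ for every J listed in the row of I. For I = Ex_m, both also belong to UniTotal.*

| I | J | tails (c₀, c₁) | learner T_M |
|---|---|---|---|
| Cons | Ex₁, Cex, Conf | (2, 2) | Switch |
| Conf | Ex₁, Cex | (0, 2) | Switch |
| Ex | Bc | (0, 0) | Patch |
| Ex_m | Ex_{m+1}, Cex, Cons | (0, 0) | Zero |

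*Proof.* Let M be any learner, possibly partial. The construction has a *singleton version* for D₁ and a *pair version* for D₂. By convention M(ε) = ?, and τ_? is nowhere defined. A computation is *seen* at step t if it halts within t steps. Let σ₀ = ε.

*Stage k.* Write σ = σ_k, n = |σ| and h = M(σ), which may be undefined. The two candidates for paths are

$$f_0=\sigma\,0\,c_0^{\infty},\qquad f_1=\sigma\,1\,c_1^{\infty}.$$

In step t = 1, 2, … do the following.

- **(a)** Put σbc_b^t into Q for each *active* b ∈ {0,1}. Until both M(σ) and M(σ1) are seen, only 1 is active. After that, in the pair version, both are active. In the singleton version, only 0 is then active until τ_h(n) = 0 is seen, and only 1 from that point on.
- **(b)** Set g(n+t) = 0. If I = Conf and M(σ1) = h is seen, also set g(n) = 0.
- **(c)** Look for some b, active or not, and some *binary* ρ with σ ⊂ ρ ⊆ σbc_b^t such that M(ρ) and h are seen and differ. If there are such, set g(n) = b and σ_{k+1} = σb0^t, and go to stage k+1.

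For I = Ex_m, instruction (c) is omitted in stage m+1. *End of construction.*

In (c) we have ρ ⊆ σ_{k+1}, so M changes its output between σ_k and σ_{k+1}. Instructions (b) and (c) never clash: if I = Conf, then b = 1 in (c) forces ρ = σ1 and thus M(σ1) ≠ h. The following is immediate.

*Fact.* If all stages end, then [Q] = {g}. Otherwise, in the notation of the last stage, the paths are those f_b for which b is eventually active. In that case g extends σ and has the value 0 at all x > n.

So there is exactly one path in the singleton version, and there are one or two in the pair version. By Lemma 3, it remains to prove two claims.

*Claim 1. M does not I-learn [Q] with respect to η, where η = τ in the singleton version and η is arbitrary in the pair version.*

Suppose it does. If all stages ended, M would diverge on g. So consider the last stage. Both h and M(σ1) are defined, since otherwise f₁ would be a path with an initial segment on which M is undefined.

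Moreover, M(ρ) = h for every binary ρ lying between σ and a path. If (c) is present in this stage, this holds because the stage does not end. In stage m+1 for Ex_m, it holds because M has already changed its output m+1 times, of which only one can be the change from "?".

Consequently:

- *If f₀ is a path, then η_h(n) = 0.* If c₀ = 0, then h is the final hypothesis on f₀. If c₀ = 2, then I = Cons and η_h extends σ0.
- *If f₁ is a path, then η_h(n) is 1 or undefined.* If c₁ = 0, then h is the final hypothesis on f₁. If c₁ = 2, then I ∈ {Cons, Conf} and η_h does not conflict with σ1.

In the pair version both candidates are paths, a contradiction. In the singleton version the path is f₁ if τ_h(n) = 0 and f₀ otherwise, again a contradiction.

*Claim 2. T_M J-learns [Q] for each J listed, and meets the proviso of Lemma 3 where Cex is listed. For I = Ex_m it also Total-learns [Q].*

*I = Ex.* By the Fact, g agrees with each path on all but at most one argument. So almost all hypotheses of Patch are correct.

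*I = Ex_m.* Apart from argument 0, a path can take the value 1 only at the arguments |σ_k| with 1 ≤ k ≤ m+1. So Zero identifies it with at most m+1 mind changes. All hypotheses are consistent and total, so the wrong ones are promptly wrong.

*I ∈ {Cons, Conf}.* Every binary path equals g. This is clear if all stages end. Otherwise I = Conf and the path is f₀. Then M(σ1) and h are defined, and they are equal because the stage does not end, so (b) gives g = f₀. Hence Switch is correct from the start on a binary path.

Any other path has the form σb2^∞. Switch returns the program for g up to σb and one correct program afterwards. The first program is promptly wrong, since g extends σ and g(n+1) = 0 ≠ 2. For I = Cons the value g(n) is undefined, so g does not conflict with σb, and Switch is also conform. □

The second construction forces errors instead of mind changes.

**Lemma 6.** *Each of the classes (resUniEx₁ ∩ resUniCons) \ UniCex and resUniBc\* \ UniBc contains a description set with singleton cores.*

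*Proof.* Let c = 2 for I = Cex and c = 0 for I = Bc. Given M, start with the string σ₀ = 0.

*Stage k.* In step t put σ_k c^t into Q. Meanwhile search for binary strings ρ ⊂ σ′ such that σ_k ⊆ ρ ⊂ σ_k c^∞ and τ_{M(ρ)} conflicts with σ′. If they are found, let σ_{k+1} = σ′ and go to stage k+1. *End of construction.*

Let g = ⋃_k σ_k. If all stages end, then g is the only path, and M returns infinitely many wrong hypotheses on it.

If stage k does not end, then g = σ_k and the only path is f = σ_k c^∞. For every binary ρ with σ_k ⊆ ρ ⊂ f, either M(ρ) is undefined or τ_{M(ρ)} ⊆ ρ. Indeed, a function not contained in ρ conflicts with some proper binary extension of ρ. For I = Cex, the string ρ = σ_k violates the criterion. For I = Bc, M fails on all the strings ρ = σ_k0^t. So M never I-learns [Q] with respect to τ.

For I = Cex let T_M be Switch. In both cases it is consistent and identifies the path with at most one mind change.

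For I = Bc let T_M return, on strings of length n, a program for

$$
\theta_n(x)=\begin{cases}g(x)&\text{if the computation of }g(n)\text{ halts within }x\text{ steps},\\ 0&\text{otherwise.}\end{cases}
$$

If g is total, then θ_n =\* g for all n. If g = σ_k, then θ_n = 0^∞ =\* f for all n ≥ |σ_k|. So T_M Bc\*-learns the path. Lemma 3 completes the proof. □

*Proof of Theorem 4. ad 1–3.* Directly from the definitions, replacing "?" by 0 where necessary,

resUniEx_k ⊆ resUniEx_{k+1} ⊆ resUniEx ⊆ resUniBc ⊆ resUniBc\* and resUniCons ⊆ resUniConf.

The following table lists, for each I, all I′ for which I′ ⊆ I does not follow from (H). There are none for I = Bc\*.

| I | I′ | settled by |
|---|---|---|
| Ex_m | Ex_k (k > m), Total, Cons, Conf, Cex, Ex, Bc, Bc\* | Lemma 5 |
| Cons | Ex_k (k ≥ 1), Conf, Cex, Ex, Bc, Bc\* | Lemma 5 |
| Conf | Ex_k (k ≥ 1), Cex, Ex, Bc, Bc\* | Lemma 5 |
| Ex | Bc, Bc\* | Lemma 5 |
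| Cex | Ex_k (k ≥ 1), Cons, Conf, Ex, Bc, Bc\* | Lemma 6 |
| Bc | Bc\* | Lemma 6 |
| Total | those listed for Cons or for Cex | those two rows |

The last row needs UniTotal ⊆ UniCex ∩ UniCons. A Total-learner is already a Cex-learner. It becomes consistent if each hypothesis is tested on the input ρ and, when the test fails, replaced by a program for ρ0^∞.

*ad 4.* Take the pair version of Lemma 5 for Ex_m, and let k ≤ m+1 be its last stage. Whenever a stage j ≥ 1 is reached, also enumerate all initial segments of σ_j0^∞ into Q. This adds just the paths σ₁0^∞, …, σ_k0^∞, so M still fails. For k ≥ 1 the last of these is f₀. Hence there are at most max(2, k+1) ≤ m+2 paths.

Each σ_j arises from σ_{j−1} by appending one bit and then zeros. So for any non-empty initial segment ρ of a path f, the function ρ0^∞ is f or one of the added paths. Thus Zero identifies all paths, and all its hypotheses on them compute paths. Lemma 3 applies with J = Total. □

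The strict hierarchy of [12, Corollary 25] follows once the inclusions are checked. The simulations for this are essentially those of [12].

**Corollary 7.** *Let I, I′ ∈ 𝕀 with I ⊂ I′. Then UniI[\*] ⊂ UniI′[\*]. The same holds for resUni if (I, I′) ≠ (Ex₀, Total), and for extUni if I ∉ {Total, Cex, Bc}.*

*Proof.* Strictness follows from Theorem 4. For the inclusions, the same learner works, with "?" replaced by 0 where necessary, except in the following cases.

- For I = Ex₀ and I′ ∈ {Total, Cex, Cons, Conf} in the basic and extended models, replace "?" on ρ by a program for ρ0^∞. In the extended model, first interleave each hypothesis space with a fixed list of these functions.
- For I ∈ {Ex₀, Total} and I′ ∈ {Cons, Conf} in the basic and restricted models, replace each "?" or inconsistent hypothesis by a consistent program found by dovetailing.
- For (Ex₀, Cex) in the restricted model, replace "?" by a number i, found by dovetailing, which S_d returns on some initial segment of φ^d_i. If φ^d_i ⊆ f for the target f, then S_d returns i on f, so i is correct. This idea is attributed to Nessel in [12]. □

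### 4.2 Discrepancies between the hierarchies

The exceptions in Theorem 4 reflect real features of the models. This subsection is not needed for the theorem. It recalls the remaining facts about the hierarchies from [12], with brief proofs that mostly follow the original ones.

**Proposition 8.**

1. *extUniBc[\*] = extUniBc\*[\*].*
2. *extUniTotal[\*] = extUniCex[\*] = extUniEx[\*].*
3. *If D ∈ resUniTotal has cores of at most m+1 elements, then D ∈ resUniEx_m.*
4. *Some D ∈ resUniEx₀ \ resUniTotal has singleton cores.*

*Proof. ad 1.* Every description set with finite cores is in extUniBc. The learner returns a code of its input ρ. The hypothesis space for d interprets this code as the first function extending ρ in a fixed finite list of R_d, if there is one.

*ad 2.* An Ex-learner returns only finitely many different hypotheses on a finite core. In the hypothesis space, replace the non-total ones among them by 0^∞.

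*ad 3.* Start with "?". Adopt the Total-learner's current hypothesis only if it is consistent and the one held so far is "?" or inconsistent. This converges to a correct program. Every adopted program computes a member of R_d, and no abandoned function is adopted again.

*ad 4.* For each S, the recursion theorem gives a description d as follows. Let φ^d_0(x) = 0 unless S_d(0) = 0 is seen within x steps. Let φ^d_1 = 01^∞ if S_d(0) = 0. Leave everything else undefined. The core is {0^∞} or {01^∞}, and its member f has the program f(1). So the set of these descriptions is in resUniEx₀. But S_d(0) is never a φ^d-program of a total function. □

## 5 Conclusion

The separations in Theorem 4 come from two searches, one for a mind change and one for an error. In the first, the criterion to be defeated essentially determines only the tails of the two candidates and the number of stages. The model of uniform learning determines only whether both candidates are kept. The passage to descriptions and to restricted hypothesis spaces is independent of both searches and is carried out once, in Lemma 3.

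## References

[1] J. Barzdin, Two theorems on the limiting synthesis of functions, in: Theory of Algorithms and Programs 1, Latvian State University, 1974, 82–88 (in Russian).

[2] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975) 125–155.

[3] J. Case, S. Kaufmann, E. Kinber, M. Kummer, Learning recursive functions from approximations, Journal of Computer and System Sciences 55 (1997) 183–196.

[4] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoretical Computer Science 25 (1983) 193–220.

[5] R. Freivalds, E. Kinber, R. Wiehagen, How inductive inference strategies discover their errors, Information and Computation 118 (1995) 208–226.

[6] E. M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[7] K. P. Jantke, Natural properties of strategies identifying recursive functions, Elektronische Informationsverarbeitung und Kybernetik 15 (1979) 487–496.

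[8] S. Kaufmann, M. Kummer, On a quantitative notion of uniformity, Fundamenta Informaticae 25 (1996) 59–78.

[9] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[10] S. Zilles, On the comparison of inductive inference criteria for uniform learning of finite classes, in: Proc. ALT 2001, Springer, 2001.

[11] S. Zilles, Merging uniform inductive learners, in: Proc. COLT 2002, LNAI 2375, Springer, 2002.

[12] S. Zilles, Separation of uniform learning classes, Theoretical Computer Science 313 (2004) 229–265. Statement numbers refer to the preprint of 3 December 2002.

[13] S. Zilles, Increasing the power of uniform inductive learners, Journal of Computer and System Sciences 70 (2005) 510–538.
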